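# The truthful rating form that makes a market grow fastest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laureti, Slanina, Yu and Zhang modelled an Internet market in which ratings decide which sellers multiply. We ask which truthful rating form gives the largest steady growth rate in the maximal-selection version of their model. We allow any finite set of honesty levels and any positive distribution of newcomers over them. Let $\alpha$ be the weight buyers give to reputation and $m$ the minimum profit margin. Publishing honesty exactly is optimal in all such markets if and only if $\alpha\ge 1+2/m$. Among monotone forms, there is always an optimal one that is exact outside at most two intervals, and two can be needed. If $\alpha\le1$ and buyers are recruited slowly enough, the optimal monotone form is a single bit, which says whether the seller is perfectly honest. This bit supports steady growth at every positive recruitment rate, including rates at which exact ratings support none.

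*Keywords:* Asymmetric information; Internet commerce; Information design; Selection.

## 1. The Problem

A rating tells today's buyer what to expect. It also decides which sellers earn enough to be imitated, and so shapes the market that tomorrow's buyer will meet. Laureti, Slanina, Yu and Zhang [1] described this loop by population equations. They compared a perfect rating form, which displays each seller's honesty, with one particular good/bad form, and found that the perfect form made the site grow much faster.

Is the perfect form the best one? We forbid the site to mislead: each label must be correct on average over the sellers who carry it. With a frozen population, withholding information can then never raise buyers' satisfaction. But under exact ratings the most profitable seller is often a mediocre one, and his imitators fill the market. A site that pools him with the cheats lets the lemons effect [2] work against him.

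We study this trade-off for steady states of the maximal-selection model of [1]. The perfect form is always optimal exactly when $\alpha\ge1+2/m$ (Theorem 4). For the margin $m=0.1$ used in [1], this means $\alpha\ge21$. For $\alpha=1$, $m=0.1$ and the hundred uniform levels of [1], the perfect form is beaten at every recruitment rate. Among monotone forms, the search always reduces to two pooled intervals, whatever the distribution of newcomers (Theorem 2). For $\alpha\le1$ and slow recruitment we find the optimal monotone form explicitly (Theorem 3), and show that its steady state is locally stable when the labels are held fixed (Theorem 5).

Truthful disclosure about a fixed population is the subject of Bayesian persuasion [3]. Our buyers respond to labels as the receiver of Rayo and Segal [4] does. Rules that pool one or both tails are known to be optimal for suitably shaped objectives [5,6]. When quality is chosen strategically, optimal ratings have been found by Zapechelnyuk [7], Saeedi and Shourideh [8] and Xiao [9], and their shape depends on the distribution of ability or of noise. Vellodi [10] shows that suppressing reviews of highly rated firms encourages entry. The closest model is that of Chiba-Okabe and Plotkin [11], where good and bad sellers follow replicator dynamics under a binary signal. There, perfect accuracy is among the platform's optimal choices when it costs nothing. The effects found here come from the intermediate honesty levels.

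We borrow from [8,9,12] the description of a rating by average labels and majorization inequalities. The new difficulty is that the population in those inequalities depends nonlinearly on the labels.

## 2. The Model

Honesty takes the values $0=h_1<\dots<h_H=1$, with $H\ge3$. Uninformed newcomers have level $i$ with probability $\nu_i>0$. The *uniform case* of [1] has spacing $\Delta=1/(H-1)$ and $\nu_i=1/H$. Fix $\alpha,m>0$ and write

$$k=1+m,\qquad g(h)=k-h,\qquad v(h)=h^\alpha,\qquad u(h)=g(h)v(h).$$

A sale earns the seller $g(h)$ and gives the buyer satisfaction $h$. A buyer who knows $h$ purchases with probability $v(h)$. We abbreviate $g_i=g(h_i)$, and similarly for other functions.

A *form* assigns to each level a probability distribution on a finite set of labels in $[0,1]$. A buyer who sees the label $a$ purchases with probability $a$. In the notation of [1], the displayed reputation is $\tilde h=a^{1/\alpha}$. Let $x_i$ be the average label of level $i$. The form is *monotone* if $x_1\le\dots\le x_H$. The *perfect form* gives level $i$ the exact label $v_i$.

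There are $B$ buyers and $S_i$ sellers of level $i$. Put $S=\sum S_i$, $p_i=S_i/S$ and $\eta=B/S$, and let $\langle\cdot\rangle$ denote the average under $p$. We use maximal selection in a large market, where the best overlap between an offer and a buyer's wish equals one. The equations of [1] are then

$$\dot B=(c-1+\Gamma_B)B,\qquad \dot S_i=\nu_i(\Gamma_S-1)S+(\eta g_ix_i-1)S_i, \tag{1}$$

with $\Gamma_B=\langle hx\rangle$ and $\Gamma_S=\eta\langle gx\rangle$. The parameter $c>0$ is the rate at which buyers recruit other buyers.

In a *steady state*, $p$ and $\eta$ are constant and both populations grow at a rate $G>0$. Summing over $i$ gives $G=2(\Gamma_S-1)$. Set

$$\beta=\frac{G}{2(1+G)}\in(0,\tfrac12),\qquad \theta=\frac{\eta}{1+G}.$$

The steady states are then exactly the solutions of

$$p_i=\beta\nu_iN_i,\qquad N_i=\frac1{1-\theta g_ix_i}>0, \tag{2}$$

$$\sum_i\nu_iN_i=\frac1\beta,\qquad G=c-1+\langle hx\rangle. \tag{3}$$

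These equations imply $\theta\langle gx\rangle=1-\beta$. Equation (2) is Kingman's house-of-cards equilibrium [13], with a mutation probability $\beta$ set by the growth rate.

A *market* is a form together with one of its steady states. It is *truthful* if, for a seller drawn from $p$,

$$\mathbb E[\,v(h)\mid\text{label}=a\,]=a$$

for every label in use. Thus a buyer purchases with the average of the probabilities he would use if fully informed. For $\alpha=1$, a label is the mean honesty of those who carry it. We look for the *fastest* truthful market, the one with the largest $G$.

## 3. One truthful bit

The *bit* gives the label $1$ to level $H$ and a common label $b$ to all other levels. To make it truthful, take $y=\theta b\in(0,1/k)$ as a parameter. For $i<H$ we have $N_i=1/(1-g_iy)$, and we need

$$b=b(y):=\frac{\sum_{i<H}\nu_iN_iv_i}{\sum_{i<H}\nu_iN_i}.$$

For $i<j<H$ the ratio $N_i/N_j$ increases with $y$, so $b(y)$ decreases. It tends to zero as $y\to1/k$, since only $N_1$ diverges. Hence $\theta=y/b(y)$ increases continuously from $0$ to $\infty$.

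We have $N_H=1/(1-\theta m)$. As $\theta$ runs through $(0,1/m)$, the sum $\sum_i\nu_iN_i$ therefore increases from $1$ to $\infty$. Each $\beta\in(0,\frac12)$ gives one solution of the first equation in (3), and this solution is continuous in $\beta$.

Let $F=1-p_H$ be the share of the lower class and $\bar h$ its mean honesty. Summing $p_i(1-g_iy)=\beta\nu_i$ over $i<H$ gives

$$F\,(1-ky+y\bar h)\le\beta .$$

Put

$$n=\max(1,1/\alpha),\qquad L=k^{n+1}/m^n .$$

We have $\bar h\ge b^n$, by Jensen's inequality if $\alpha\le1$ and by $h\ge h^\alpha$ otherwise. Also $b>my$. Bernoulli's inequality gives $L\ge(1+m)(1+n/m)\ge n+1$. Writing $t=ky\in(0,1)$ and using $1-t^{n+1}\le(n+1)(1-t)$, we obtain

$$1-ky+y\bar h\ \ge\ 1-t+t^{n+1}/L\ \ge\ 1/L .$$

Thus $1-\Gamma_B\le F\le L\beta$.

The continuous function $c-1+\Gamma_B-G$ of $\beta$ tends to $c$ as $\beta\to0$, and to $-\infty$ as $\beta\to\frac12$. It has a zero, at which $G\ge c-L\beta\ge c-LG/2$. We have proved the following.

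**Theorem 1.** *For every $c>0$, the bit gives a monotone truthful market with $G\ge 2c/(2+L)$. This bound does not depend on the levels or on $\nu$.*

The perfect form has no such guarantee. Take the uniform case with $\alpha=1$, $m=0.1$ and $H=100$. By (2), $p_i$ is a decreasing function of $|h_i-0.55|$. Reflection about $109/198$ sends each level above that point to a level of larger weight, so $\langle h\rangle\le109/198$. Moreover,

$$\langle u\rangle=(1-\beta)/\theta>(1-\beta)\max_iu_i>0.3024\,(1-\beta).$$

Hence $\Gamma_B=1.1\langle h\rangle-\langle u\rangle<0.304+0.16\,G$. The perfect form therefore has no growing steady state for $c\le0.69$. The bit has one with $G\ge c/7.05$ for every $c>0$.

The cheats are responsible for this difference. They have the largest margin in the lower class, so they multiply and drag its label down. The mediocre sellers who share that label then cannot outgrow the honest ones.

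The construction also applies to the browsing agents of [1]. There, profits are proportional to $g_ix_i^2$, and $\Gamma_B=a_1\langle hx^2\rangle/\langle x\rangle\le a_1$ for a constant $a_1$. Taking $\theta=y/b(y)^2$, we again get $p_H\to1$ as $\beta\to0$. So the truthful bit supports growth for all $c>1-a_1$, and no form does so for other values of $c$.

## 4. Shadow prices

Define

$$C_j=\sum_{i\le j}\nu_iN_i(x_i-v_i),\qquad C_0=0 .$$

In a truthful market, $\beta C_j=-\mathbb E\,\mathrm{Cov}(\mathbf 1_{h\le h_j},v(h)\mid\text{label})$. A decreasing and an increasing function of $h$ have nonpositive covariance, so

$$C_j\ge0\quad(j<H),\qquad C_H=0. \tag{4}$$

Summation by parts now gives $\langle hx\rangle\le\langle hv\rangle$. Any gain from pooling must therefore come from its effect on $p$.

We consider two relaxed problems. In both, $(G,\theta,x)$ ranges over the open set $G>0$, $\theta>0$, $\theta g_ix_i<1$, with $p$ and $N$ defined by (2). We maximize $G$ subject to (4), to

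$$\sum_i\nu_iN_i=\frac1\beta,\qquad \sum_i\nu_iN_ih_ix_i\ge\frac{1+G-c}{\beta}, \tag{5}$$

and to one further condition:

- **Problem M:** $x_1\le\dots\le x_H$.
- **Problem A:** $x_i\ge0$ for $i\ge2$.

Every truthful market is feasible for A, and every monotone truthful market is feasible for M.

Both maxima are attained. Indeed, $C_1\ge0$ gives $x_1\ge0$, so $x\ge0$ and $N_i\ge1$ in both problems. Next, $\langle x\rangle=\langle v\rangle\in[\beta\nu_H,1]$, which implies $G\le c$. By Theorem 1 we may keep $G$ bounded away from zero. Then $N_i$ and $x_i$ are at most $1/(\beta\nu_i)$, and $\theta=(1-\beta)/\langle gx\rangle$ stays in a compact subset of $(0,\infty)$.

Fix a maximizer of either problem. The Fritz John theorem [14] applies to any maximum under finitely many $C^1$ constraints. It gives multipliers, not all zero, that make the Lagrangian stationary. Those of the objective and of the inequalities are nonnegative, and those of slack inequalities vanish. Our Lagrangian is

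$$\mu_0G+\frac{\kappa-\mu(1+G-c)}{\beta}+\sum_i\nu_iN_i\big[\mu h_ix_i-\kappa+\Lambda_i(x_i-v_i)\big]+T(x).$$

Here $\kappa$ and $\mu\ge0$ belong to (5). The number $\Lambda_i$ is the sum of the multipliers of $C_i,\dots,C_H$. Thus $\Lambda$ is nonincreasing, and $\Lambda_j=\Lambda_{j+1}$ when $C_j>0$. The last term is $\sum_{j<H}\Psi_j(x_{j+1}-x_j)$ in M and $\sum_{i\ge2}\zeta_ix_i$ in A. It vanishes at the maximizer.

The rescaling $(\theta,x)\mapsto(\theta/t,tx)$ leaves every $N_i$ unchanged. Differentiating at $t=1$ gives

$$\langle(\mu h+\Lambda)x\rangle=0. \tag{6}$$

Put $K=\mu+\theta\kappa$ and $Q(h)=1-\theta u(h)$. The derivative of the sum in the Lagrangian with respect to $x_i$ is $\nu_iN_i^2D_i$, where

$$D_i=\mu k-Kg_i+\Lambda_iQ_i. \tag{7}$$

The expression (7) contains neither $x_i$ nor $\nu_i$. This is why our conclusions will hold for all distributions of newcomers.

In Problem A, stationarity gives $D_i\le0$, with equality if $i=1$ or $x_i>0$. In Problem M it gives $\sum_{i\le j}\nu_iN_i^2D_i=\Psi_j\ge0$ for $j<H$, and the full sum is zero. Hence, in M,

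$$D_1\ge0\ge D_H,\qquad x_j<x_{j+1}\ \Rightarrow\ \Psi_j=0\ \text{ and }\ D_j\le0\le D_{j+1}. \tag{8}$$

Cut the levels into *blocks* after each $j$ with $C_j=0$. On a block with first level $f$ and last level $l$, the multiplier $\Lambda$ has a constant value $\lambda$. By (4), $x_f\ge v_f$ and $x_l\le v_l$, both strictly if $f<l$. In particular $x$ increases strictly across each cut, and $Q_f\ge1/N_f$. In both problems we therefore have

$$Q_f>0,\qquad D_f\ge0\ge D_l. \tag{9}$$

Each block also has an initial segment $I$ on which $x$ is constant and $\sum_I\nu_iN_i^2D_i=0$. In A take $I=\{f\}$. In M take all the levels with $x_i=x_f$. We claim that

$$\sum_I\nu_iN_i\ \le\ \sum_I\nu_iN_i^2Q_i\ \le\ \sum_I\nu_iN_i^2. \tag{10}$$

The right inequality follows from $Q\le1$. For the left one, use $Q_i=1/N_i+\theta g_i(x_i-v_i)$. The difference between its two sides is $\theta\sum_I g_iN_i(C_i-C_{i-1})$. This is nonnegative by summation by parts, because $C_{f-1}=0$ and $g_iN_i$ is positive and decreasing on $I$.

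We may thus solve for $\lambda$:

$$\lambda=\frac{\sum_I\nu_iN_i^2(Kg_i-\mu k)}{\sum_I\nu_iN_i^2Q_i}. \tag{11}$$

Suppose $\mu=0$. Then every $\Lambda_i$ has the sign of $K$, and (6) forces $K=0$. It follows that $\kappa$, $\Lambda$ and the multipliers in $T$ vanish. Stationarity in $G$ gives $\mu_0=0$ as well, which is impossible. We can therefore normalize $\mu=1$.

If now $K\le0$, then (10) and (11) give $\Lambda_i\le-k<-1$ for all $i$, contradicting (6). We record the outcome.

**Lemma.** *At every maximizer of M or A, both relations in (5) are equalities, and the multipliers can be chosen with $\mu=1$ and $K>0$.*

## 5. Two bands

A block with one level has $x_i=v_i$. Call the other blocks *wide*. To locate them, write $D_i=g_i\,\phi_{\Lambda_i}(h_i)$, where

$$\phi_\lambda=\frac{k+\lambda}{g}-K-\theta\lambda v,\qquad g^2\phi_\lambda'=k+\lambda-\theta\lambda\,\omega,\qquad \omega=g^2v' .$$

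One checks that $\omega'=gu''$. On $(0,k)$ this is positive to the left, and negative to the right, of

$$h^\dagger=k\,\frac{\max(\alpha-1,0)}{\alpha+1}.$$

Notice that $h^\dagger\ge1$ if and only if $\alpha\ge1+2/m$.

Since $\Lambda$ is nonincreasing, (9) has the following consequence. If a block has multiplier $\lambda$ and a later block starts at level $f'$, then

$$\phi_\lambda(h_{f'})\ge\phi_{\Lambda_{f'}}(h_{f'})\ge0. \tag{12}$$

Now take a wide block in either problem. It satisfies $\phi_\lambda(h_f)\ge0\ge\phi_\lambda(h_l)$ with $h_f<h_l$. There are three cases.

**(a) $-k\le\lambda\le0$.** The function $\phi_\lambda$ is strictly increasing, so this case cannot occur.

**(b) $\lambda<-k$.** The function $\phi_\lambda$ strictly decreases, increases and decreases on three consecutive intervals, some of which may be absent. Also $\phi_\lambda(0)<0$, because $K>0$. Hence $\{\phi_\lambda\ge0\}$ is an interval, with $\phi_\lambda>0$ in its interior. This interval contains $h_f$, so $\phi_\lambda<0$ to the right of $h_l$. By (12), $l=H$.

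Moreover, $h_f$ lies beyond the first decreasing piece, and $\phi_\lambda(h_f)\ge\phi_\lambda(h_l)$. The final decreasing piece must therefore be present, which requires $h^\dagger<1$.

**(c) $\lambda>0$.** Let $J_\lambda$ be the closure of $\{h\in(0,1]:\theta\omega(h)>1+k/\lambda\}$. It is an interval and grows with $\lambda$. The function $\phi_\lambda$ strictly decreases on $J_\lambda$ and strictly increases on either side. Consequently,

$$h<h',\quad \phi_\lambda(h)\ge0\ge\phi_\lambda(h')\quad\Longrightarrow\quad\phi_\lambda\text{ has a zero in }[h,h']\cap J_\lambda. \tag{13}$$

Thus $\phi_\lambda$ has exactly one zero $z_\lambda$ in $J_\lambda$, and it lies in $[h_f,h_l]$. On the part of $J_\lambda$ to its right, $\phi_\lambda<0$. By (12), *no later block starts in $J_\lambda$*. This has three consequences.

First, there is at most one wide block of type (c). A later one would have $0<\lambda'\le\lambda$ and $z_\lambda<h_{f'}\le z_{\lambda'}$. Since $z_{\lambda'}\in J_{\lambda'}\subset J_\lambda$, it would start in $J_\lambda$.

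Second, there is none if $h^\dagger\ge1$. In that case $J_\lambda$ reaches $h=1$, so no later block exists. All the $\Lambda_i$ are then positive, contradicting (6).

Third, if $\alpha\le1$ then $f=1$. Here $\omega$ decreases, so $J_\lambda\supset[0,h_f]$. A preceding block would have a multiplier $\lambda''\ge\lambda$, with $\phi_{\lambda''}$ strictly decreasing on $[0,h_f]$. This would give $\phi_{\lambda''}(h_f)<\phi_{\lambda''}(h_{f-1})\le0$, contradicting (12).

It remains to turn a maximizer of M into a form. Suppose that a wide block has $x_j<x_{j+1}$ with $f<j<l-1$. By (8) and (9), the values of $\phi_\lambda$ at $h_f<h_j<h_{j+1}<h_l$ are respectively $\ge0$, $\le0$, $\ge0$ and $\le0$. In case (b) this is impossible, since $h_j$ would be interior to $\{\phi_\lambda\ge0\}$. In case (c), (13) would give two zeros in $J_\lambda$.

So $x$ has a common value $b$ on the interior levels of the block. If there are no interior levels, take $b=x_f$. In either case,

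$$v_f<x_f\le b\le x_l<v_l .$$

Give level $i$ of the block the label $b$ with probability $\rho_i$, and its exact label otherwise. Take $\rho_i=1$ in the interior, and $\rho_i=(x_i-v_i)/(b-v_i)\in(0,1]$ at the two ends. The average labels are then the $x_i$. The label $b$ is truthful because

$$\sum_{i=f}^l\rho_ip_i(b-v_i)=\beta(C_l-C_{f-1})=0 .$$

We call such a group of levels a *band*: its members share one label, except that the two end levels may receive their exact labels with some probability.

By the Lemma, this construction gives a monotone truthful market. The maximizers of M therefore describe exactly the fastest monotone truthful markets, and we have proved the following.

**Theorem 2.** *For all $\alpha,m,c>0$, all levels and all $\nu$, a fastest monotone truthful market exists. Every such market has the same average labels and steady state as a truthful market whose form is exact outside at most two disjoint bands. If there are two bands, the upper one contains $h=1$. If $\alpha\le1$, every band contains $h=0$ or $h=1$.*

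For $\alpha\le1$ the form thus consists of a failing grade, a range of exact scores and a top grade, some of which may be absent.

## 6. Slow growth

Fix everything except $c$, and follow fastest monotone truthful markets as $c\to0$. We have $\beta\le c/2$, and Theorem 1 gives $c=O(\beta)$. Hence $1-\Gamma_B\le c=O(\beta)$.

Since $1-\Gamma_B\ge(1-h_{H-1})(1-p_H)$ and $\Gamma_B\le x_H\le1$, it follows that

$$p_H\to1,\qquad x_H\to1,\qquad \theta\to1/m,\qquad N_i=O(1)\quad(i<H). \tag{14}$$

Also $x_{H-1}<1/(\theta g_{H-1})$, and the right side tends to $m/g_{H-1}<1$. So eventually $x_{H-1}<x_H$, and $D_H=0$ by (8).

For $i<H$, the segment $I$ of the block containing $i$ does not contain $H$. Thus (10), (11) and (14) give $\Lambda_i=O(1+K)$. By (6), $\Lambda_H=-1+O(\beta(1+K))$. The equation $D_H=0$ reads $mK=k+\Lambda_HQ(1)$, and $Q(1)\to0$. We conclude that

$$K\to k/m,\qquad \Lambda_H\to-1 .$$

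By case (a), level $H$ eventually forms a block by itself, so $x_H=1$.

For $i<H$ we have $Kg_i-k\to k(1-h_i)/m>0$. By (11), these $\Lambda_i$ are eventually positive and bounded. In terms of the chord slopes $\sigma_i=(u(1)-u(h_i))/(1-h_i)$, equation (7) becomes

$$D_i=\frac{1-h_i}{m}\,(\Lambda_i\sigma_i-k)+o(1).$$

Suppose that $x_j<x_{j+1}$ for some fixed $j\le H-2$ along a sequence $c\to0$. Pass to a subsequence on which $\Lambda$ converges. By (8), the limits satisfy

$$\Lambda_j\sigma_j\le k\le\Lambda_{j+1}\sigma_{j+1},\qquad\Lambda_j\ge\Lambda_{j+1}\ge0 .$$

This forces $\Lambda_{j+1}>0$ and $\sigma_j\le\sigma_{j+1}$. If $h_j\ge h^\dagger$, however, $u$ is strictly concave on $[h_j,1]$, so $\sigma_j>\sigma_{j+1}$. Hence no such jump occurs for small $c$.

**Theorem 3.** *Fix $\alpha$, $m$, the levels and $\nu$. There is $c_0>0$ such that, for $0<c<c_0$, every fastest monotone truthful market has $x_H=1$ and has $x$ constant on the levels with $h^\dagger\le h_i<1$. If $\alpha\le1$, then $h^\dagger=0$ and these are the average labels of the bit.*

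## 7. Perfect vs coarse forms

Let $\alpha\ge1+2/m$. Cases (a)–(c) exclude all wide blocks, in Problem A as well as in M. Every maximizer of A therefore has $x=v$, and by the Lemma it is a steady state of the perfect form. No truthful market, monotone or not, can be faster.

If instead $\alpha<1+2/m$, choose levels with $h_{H-2}\ge h^\dagger$. For small $c$, Theorem 3 requires $x_{H-2}=x_{H-1}$, which rules out the perfect form.

For $\alpha=1$ we can say more. Suppose that adjacent levels $h<h'$ are one-level blocks of a maximizer of M. Then $\Lambda=(Kg-k)/Q$ at both, with $Q>0$. Since $\Lambda$ is nonincreasing, clearing denominators and dividing by $h'-h$ gives

$$K\big(1-\theta g(h)g(h')\big)+k\theta\,(k-h-h')\ge0. \tag{15}$$

Take the uniform case with $k^2+2\Delta\le4/3$, so that in particular $m+\Delta<1$. Suppose the perfect form maximizes M. If $\theta>2/(k-\Delta)$, then (15) for the two lowest levels gives

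$$K\le\frac{k\theta(k-\Delta)}{k\theta(k-\Delta)-1}<\frac{2k}{1+2m}.$$

For the two highest levels, using $K>0$, it gives

$$K\ge\frac{k(1-m-\Delta)}{1/\theta-m(m+\Delta)}>\frac{2k(1-m-\Delta)}{k-\Delta-2m(m+\Delta)}=\frac{2k}{1+2m}.$$

These bounds are incompatible, so $\theta\le2/(k-\Delta)$. Our assumption on $k$ and $\Delta$ then yields $\theta(k/2-1/3)\le1-\theta k^2/4$. Now $u\le k^2/4$ and $\sum\nu_iu_i\le k/2-1/3$, whence

$$\frac1\beta=1+\theta\sum_i\nu_iu_iN_i\le1+\frac{\theta(k/2-1/3)}{1-\theta k^2/4}\le2 .$$

This contradicts $\beta<\frac12$. We collect the conclusions.

**Theorem 4.**

*(i) If $\alpha\ge1+2/m$, then for all $c>0$, all levels and all $\nu$, the perfect form gives a fastest truthful market. Non-monotone forms are included in the comparison.*

*(ii) If $\alpha<1+2/m$ and at least three levels lie in $[h^\dagger,1]$, then the perfect form is not optimal for sufficiently small $c$.*

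*(iii) In the uniform case with $\alpha=1$ and $(1+m)^2+2\Delta\le4/3$, the perfect form is not optimal for any $c>0$. This includes $m=0.1$, $H=100$.*

Inequality (15) also shows that *two bands can be necessary* in Theorem 2. Take $\alpha=1$, $c=2$, $m=\varepsilon$, and the levels $0,\frac12,\frac9{10},1-\varepsilon,1$. Let $\nu_3=1-4\varepsilon$, give the other levels weight $\varepsilon$, and let $\varepsilon\to0$. Every market has $1\le G\le2$, so $\frac14\le\beta\le\frac13$.

Apply the construction of Section 3 to pool levels 1 and 2, leaving the others exact and letting $\theta$ run up to $1/u_3$. The bound on $\theta$ keeps $N_1,N_2,N_4,N_5$ bounded. This gives a monotone truthful market with $p_3\to1$ and $\Gamma_B\to0.81$.

Now consider a fastest monotone truthful market. From $C_3\ge0$ we get $x_3\ge0.9\,p_3\ge0.9\,\beta\nu_3$. Thus $\theta<1/(g_3x_3)$ is bounded, and $p_4,p_5\to0$. Comparison with the previous market gives

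$$0.81-o(1)\le\Gamma_B\le0.9\langle x\rangle+o(1)=0.9\langle h\rangle+o(1).$$

Hence $p_3\to1$, $x_3\to0.9$, $\theta=(1-\beta)/0.09+o(1)$ and $Q_3=\beta+o(1)$.

It follows that $Q_2<0$, so by (9) levels 1 and 2 lie in one band. Since $x_2<1/(\theta g_2)<x_3$, that band ends at level 2 or 3, and it is of type (c).

Suppose there were no second band. Then (15) for levels 4 and 5 gives $K\ge\theta-o(1)$. On the other hand, $\Lambda_1,\Lambda_2>0$ and $\Lambda_4\ge\Lambda_5\ge-k/Q_5$, so (6) gives $\Lambda_3\le-0.9+o(1)$. Since $x_2<x_3<x_4$, we have $D_3=0$, and therefore $K\le10-9\beta+o(1)$. For $\beta\le\frac13$ the two bounds on $K$ contradict each other.

## 8. Dynamical stability

Hold the labels fixed, as in [1], and perturb a steady state. With $\gamma=\Gamma_S-1$, equations (1) become

$$\dot p_i=\gamma\nu_i+(\eta g_ix_i-1-2\gamma)p_i,\qquad \dot\eta=\eta\,(c-1+\Gamma_B-2\gamma).$$

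At the steady state $\gamma=G/2$. Put $d_i=(1+G)/N_i=\gamma\nu_i/p_i$, so that $\langle d\rangle=\gamma$.

Suppose the linearization has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Its eigenvector satisfies $\sum_i\delta p_i=0$. Write

$$E=\delta\eta/\eta,\qquad Y=\delta\gamma/\gamma-E,\qquad Z=E-(s+G)Y .$$

The linearized equations are

$$\delta p_i=p_i\Big(Y+\frac{Z}{s+d_i}\Big),\qquad sE=\sum_ih_ix_i\,\delta p_i-G(Y+E).$$

Summing the first gives $Y=-Z\langle1/(s+d)\rangle$. If $Z=0$, the eigenvector vanishes, so we may take $Z=1$. Substituting in the second equation and using $G-\Gamma_B=c-1$, we obtain

$$\frac G2+\left\langle\frac{(G-d)^2+c-1+hx}{s+d}\right\rangle=0. \tag{16}$$

If $c\ge1$, the left side has positive real part, so no such eigenvalue exists.

Consider next the markets of Theorem 3. By (14), for small $c$ we have $d_H\le d_i$ for all $i$. This implies

$$0<\operatorname{Re}\frac{s+d_H}{s+d_i}\le1 .$$

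For small $c$ we also have $c-1+h_ix_i\le0$ for $i<H$. Multiply (16) by $s+d_H$. The real part of the result is at least $\langle c-1+hx\rangle=G>0$, again a contradiction.

**Theorem 5.** *With labels held fixed, every steady state is locally asymptotically stable in the variables $(p,\eta)$ when $c\ge1$. For fixed $\alpha$, $m$, levels and $\nu$, the same holds for the fastest monotone truthful markets when $c$ is sufficiently small.*

## 9. Comments

Our results are compatible with the simulation in [1]. The binary form tested there has its threshold at $\frac12$ and labels that are fixed in advance, without regard to who carries them. Its poor performance is not forced by having only two labels.

The condition $\alpha\ge1+2/m$ says that the profit $u(h)$ under exact ratings is convex. It is stronger than the condition $\alpha\ge1/m$, which follows from the formula for the mode in [1] and makes perfectly honest sellers the most profitable. Between the two thresholds, exact ratings favour the right sellers but can still leave too many nearly honest ones in the market.

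We have compared steady states, choosing the best one when a form has several, and have assumed that the site knows each seller's honesty. We have not determined the best non-monotone form for $\alpha<1+2/m$, nor the best form for browsing agents. Stability is not proved for intermediate $c$, or for labels that are recalibrated while the population moves. It also remains open whether a form that changes in time can beat every steady one.
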